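# Minimization of sums of random cubic forms: an exact threshold for methods with limited memory or communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deep a method with limited memory can descend on the normalized sum of many independent Gaussian cubic forms on the unit ball of $\mathbb R^n$. The method reads the summands in repeated passes, in a fixed order, and may apply arbitrary nonlinear computations to each of them. We prove that, if the number of summands exceeds a constant depending on $\varepsilon$ and the product of passes and bits of memory is $o(n^3)$, then the probability of finding a value below $-2\sqrt{2/3}-\varepsilon$ tends to zero. The same holds when the summands belong to different agents that exchange $o(n^3)$ bits. The level $-2\sqrt{2/3}$ is that of the worst local minimizers, and a Lanczos version of Subag's method approaches it in a bounded number of passes. For a fixed number of summands, $O(n^3)$ bits suffice to approach the global minimum, so both the level and the order $n^3$ are sharp.

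**Keywords:** Cubic models, matrix-free methods, Lanczos method, local-nonglobal minimizers, communication complexity, streaming algorithms, spherical spin glasses.

## 1 Introduction

We study the problem

$$\min_{|x|\le 1}F(x),\qquad F(x)=\frac1{\sqrt M}\sum_{i=1}^M A_i[x,x,x],\tag{1}$$

where $A_1,\dots,A_M$ are independent symmetric Gaussian tensors on $\mathbb R^n$, normalized so that $\mathbb E\,F(x)F(y)=\langle x,y\rangle^3/n$, and $n$ is large. For every $M$, the function $F$ has the law of the spherical 3-spin Hamiltonian. Its minimum converges in probability to $-E_0$, where $E_0\approx1.657$ [3, 18]. With high probability, all its local minimizers on the sphere have values at most $-E_\infty+o(1)$ [3, Theorem 2.14], where

$$E_\infty=\int_0^1\sqrt{6q}\,dq=2\sqrt{2/3}\approx1.633 .$$

Martínez and Raydan [15] observed that inexpensive cubic terms help a trust-region method to leave poor local minimizers. Brás, Martínez, and Raydan [4] combined such terms with the Lanczos process, so that only a few vectors are stored, and reported the same tendency on large problems. This raises the question of how much global progress is compatible with small storage, whatever the model and the subspace may be. Problem (1) is a natural test, because its cubic model is exact.

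Subag [19] proved that negative-curvature steps approach the value $-E_\infty$. The barriers to further descent in the literature restrict the way in which the output depends on the data. Huang and Sellke [11, 12] proved that $E_\infty$ is optimal for algorithms with a dimension-free Lipschitz constant, which include standard methods run for a bounded number of iterations. Sellke [16] obtained the same threshold for polynomials of constant degree; see [8] for earlier bounds at non-sharp levels. A sharp query threshold is known for a model on trees [1]. Dudeja and Hsu [5] used communication complexity to bound memory and passes for the estimation of a signal planted in Gaussian tensors. We use their model of computation, but (1) has no planted signal.

In this work we prove that $E_\infty$ is the exact threshold when the only restriction is on memory or communication. For every $\varepsilon>0$ and all $M\ge M_0(\varepsilon)$, a method that makes $P$ passes over $A_1,\dots,A_M$ with $S$ bits of memory needs $PS=\Omega(n^3)$ to go below $-E_\infty-\varepsilon$ with constant probability. Agents holding one summand each need to exchange $\Omega(n^3)$ bits. No continuity, linearity, or bound on computing time is assumed. For example, the method may solve global optimization problems involving each summand as it is read. The assumption that there are many summands cannot be dropped, since a single agent can solve (1) alone.

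Section 2 describes the model of computation and proves the lower bound. Section 3 gives the matching upper bounds, and Section 4 discusses the scope of the results.

## 2 Model of computation and complexity

A *protocol with $k$ bits* involves $M$ agents and a public board. Agent $i$ knows $A_i$. At each of $k$ steps, the contents of the board determine an agent, who writes one bit. This bit is an arbitrary Borel function of that agent's tensor and of the board. The output $x$, with $|x|\le1$, is a function of the final board. (An agent can publish a privately computed point with $O(n\log n)$ bits.)

A *streaming method with $P$ passes and $S$ bits* reads $A_1,\dots,A_M$ in this order, $P$ times. Each time it reads a tensor, it replaces its $S$-bit state by an arbitrary Borel function of the state, the tensor, and the step number. The output is a function of the final state. Both kinds of methods may use a random seed independent of the data.

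We write $T[v]$ for the matrix $T[v,\cdot,\cdot]$, $T[u,v]$ for the vector $T[u,v,\cdot]$, and $T[z^3]=T[z,z,z]$. The Frobenius norm is $\|T\|_F$, and $\|T\|$ is the maximum of $T[u,v,w]$ over unit vectors. Each $A_i$ has law $\mathcal N=N(0,I/n)$ on the space of symmetric tensors with the Frobenius inner product.

Besides Gaussian concentration and isoperimetry [14], we use the following facts, where KL denotes relative entropy.

* **(F1)** A set of Gaussian width $\omega$ has a $\theta$-net of cardinality at most $\exp(C\omega^2/\theta^2)$ (Sudakov; see [14]).
* **(F2)** Suppose that $\nu(E)\le\nu'(E^r)+\alpha$ for all closed $E$, where $E^r$ is the closed $r$-neighborhood. Then $\nu$ and $\nu'$ have a coupling in which the distance exceeds $r$ with probability at most $\alpha$ [17].
* **(F3)** Every law $\nu$ has a coupling with $\mathcal N$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\mathcal N)/n$ [20].
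* **(F4)** $\mathbb E_{\nu'}f\le \mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^f$.
* **(F5)** If $u$ has the semicircle law with variance $\sigma^2$ and mean $\kappa+\sigma^2/\kappa$, where $\kappa>\sigma$, then $u\ge(\kappa-\sigma)^2/\kappa$, $\mathbb E\,u^{-1}=1/\kappa$, and $\mathbb E\log u=\log\kappa+\sigma^2/(2\kappa^2)$. These follow from the Stieltjes transform [2].

Until the proof of Theorem 2.1, we consider a deterministic protocol with a fixed number $B$ of agents and $1\le k=o(n^3)$ bits. We put $A=B^{-1/2}\sum_bA_b$. All statements are for large $n$. Terms $o(1)$ may depend on $B$ and are uniform over such protocols. **Constants $C$ never depend on $n$ or $B$.**

Let $\Pi_t$ be the board after $t$ steps. For every string $\xi$ of length $t$ there are Borel sets $\mathcal R_b(\xi)$ such that

$$\{\Pi_t=\xi\}=\{A_b\in\mathcal R_b(\xi)\text{ for all }b\}.\tag{2}$$

Thus the tensors remain independent when we condition on the board.

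Seven lemmas lead to Theorem 2.1. Lemmas 2.1–2.4 show that, given the board, $A$ is close to a fresh Gaussian tensor on all vectors that are almost orthogonal to a list of $e^{o(n)}$ directions. Lemma 2.5 uses these lists to build a path from the origin to the output, together with a norm that varies along the path. Lemmas 2.6 and 2.7 show that a regularized quadratic model, minimized in this norm, decreases essentially at rate at most $\sqrt{6q}$, where $q$ is the squared distance to the origin.

The first lemma is a variant of the uniform spectral estimate in [19].

**Lemma 2.1** *There exist an absolute constant $C_0\ge1$ and a sequence $\delta_n'\to0$ such that, with probability at least $1-e^{-n}$, the tuple $(A_b)$ is regular in the following sense. We have $\|A\|\le C_0$ and $\|A_b\|\le C_0$ for all $b$. Moreover, for all $v_1,\dots,v_B$ in the unit ball, the empirical spectral distribution of $6\sum_bA_b[v_b]$ is within 1-Wasserstein distance $\delta'_n$ of the centered semicircle law of variance $6\sum_b|v_b|^2$.*

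*Proof.* For unit vectors, $A_b[u,v,w]$ has variance at most $1/n$. A union bound over $1/6$-nets gives $\|A_b\|\le C_0$ outside an event of probability $e^{-2n}$, and likewise for $A$.

Fix $v_1,\dots,v_B$. On a subspace of codimension $B$ orthogonal to these vectors, $6\sum_bA_b[v_b]$ is a GOE matrix with off-diagonal variance $6\sum_b|v_b|^2/n$. By Wigner's theorem and interlacing [2], the expected distance tends to zero uniformly in the $v_b$. By the Hoffman–Wielandt inequality, the distance is a $6\sqrt{B/n}$-Lipschitz function of the tuple. So it exceeds its mean by $n^{-1/4}$ with probability at most $\exp(-n^{3/2}/(72B))$. Take a union bound over $1/n$-nets, with at most $(3n)^{Bn}$ choices, and extend to all $v_b$ by the norm bounds. □

Choose $\delta=\delta_n\to0$ with $\delta\ge\max\{2k/n^3,\,n^{-1/2},\,\delta_n'\}$, and define

$$\theta=(\log(1/\delta))^{-1/3},\qquad J=\lfloor4/\theta^2\rfloor,\qquad \eta_j=10^j\delta^{1/6},\qquad\eta_*=\eta_{J+1}.\tag{3}$$

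Then $\theta\to0$, every positive power of $\delta$ is eventually smaller than any given power of $\theta$, $\eta_*\le\delta^{1/7}$, and $\eta_0n\ge n^{11/12}$.

We call a tensor $T$ *small* if $\|T\|\le2C_0$ and $\|T\|_F^2\le17\delta n^2$. The next lemma says that a small tensor is negligible on vectors that are almost orthogonal to a short list. Its covering argument adapts the Gaussian-shift proof of the dual Sudakov inequality, as in Latała [13]. The use of a small set of gradients is in the spirit of [6].

**Lemma 2.2** *For every small $T$ there is a symmetric subset $\mathcal V(T)$ of the unit ball, with $\log|\mathcal V(T)|\le\delta^{1/5}n$, such that the quantities*

$$a(T,z)=\max_{v\in\mathcal V(T)}\langle v,z\rangle,\qquad c(T,z)=\max_{v\in\mathcal V(T)}T[v,z,z]$$

*satisfy, for all $z\in\mathbb R^n$,*

$$|T[z^3]|\le3\,a(T,z)\,c(T,z)+C|z|\,a(T,z)^2+C\theta|z|^3.\tag{4}$$

*Proof.* The quadratic form $y\mapsto\|T[y]\|_F^2/n$ has trace at most $17\delta n$. Its eigenvectors with eigenvalues above $\sqrt\delta$ span a space $U$ of dimension at most $17\sqrt\delta\,n$.

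Let $g,g'$ be independent with law $N(0,\delta^{-1/4}I/n)$. For $y\in U^\perp$ with $|y|\le1$,

$$\mathbb E\,\big|T[y+g,y+g']-T[y,y]\big|^2\le2\delta^{1/4}+17\delta^{1/2}\le\theta^2/8 .$$

Hence the set $E_y=\{(u,u'):|T[u,u']-T[y,y]|\le\theta/2\}$ contains $(y+g,y+g')$ with probability at least $1/2$. The likelihood ratio of this shift has second moment at most $\exp(2\delta^{1/4}n)$. By Cauchy–Schwarz, $E_y$ contains $(g,g')$ with probability at least $\frac14\exp(-2\delta^{1/4}n)$.

Two such sets are disjoint if the corresponding vectors $T[y,y]$ are more than $\theta$ apart. So these vectors have a $\theta$-net with at most $4\exp(2\delta^{1/4}n)$ points. Adding a $1/2$-net of the unit sphere of $U$, we obtain a set $\mathcal P$ with $\log|\mathcal P|\le C\delta^{1/4}n$.

Let $K=\{y:|\langle u,y\rangle|\le\theta\text{ for all }u\in\mathcal P\}$. If $y\in K$ and $|y|\le1$, then $y$ is within $2\theta$ of its projection $y'$ on $U^\perp$. Approximating $T[y',y']$ by a point of $\mathcal P$ gives $|T[y^3]|\le C\theta$.

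The polar set $K^\circ=\theta^{-1}\mathrm{conv}(\pm\mathcal P)$ has Gaussian width at most $C\theta^{-1}(\delta^{1/4}n)^{1/2}$. By (F1), its intersection with the unit ball has a symmetric $\theta$-net $\mathcal V(T)$ with $\log|\mathcal V(T)|\le C\theta^{-4}\delta^{1/4}n\le\delta^{1/5}n$.

By homogeneity, assume that $|z|=1$. We may also assume that $z\notin K$. Write $z=y+sv$, where $y$ is the projection of $z$ on $K$, $|v|=1$, and $0<s\le1$. Then $|y|\le1$ and $\langle v,u\rangle\le\langle v,y\rangle$ for all $u\in K$. Therefore $v\in K^\circ$, $s\le\langle v,z\rangle\le a(T,z)+\theta$, and $|T[v,z,z]|\le c(T,z)+C\theta$. Expanding $T[(z-sv)^3]=T[y^3]$ gives (4). □

Inequality (4) survives a perturbation of $T$ of size $\theta$, with a larger $C$. So we may take $\mathcal V$ constant on the pieces of a finite Borel partition. We set $\mathcal V(T)=\{0\}$ if $T=0$ or if $T$ is not small.

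We call $(T_1,\dots,T_B)$ *admissible* if all the $T_b$ are small and, for every nonempty $I\subseteq\{1,\dots,B\}$ and all $v_b$ in the unit ball, $\sum_{b\in I}T_b[v_b]$ has at most $2\delta n$ eigenvalues above $2\sqrt{|I|}$.

The list $\mathcal V(T_b)$ will be known only to agent $b$. The following lemma uses independence to control all these private lists by a single public one. The random construction is that of $\varepsilon$-nets for range spaces [10].

**Lemma 2.3** *Let $T_1,\dots,T_B$ be independent random tensors, and let $\eta\ge\delta^{1/6}$. There is a nonrandom subset $\mathcal W$ of the unit ball, with $\log|\mathcal W|\le3\eta n$, such that the following holds with probability at least $1-e^{-\eta n}$. If $(T_b)$ is admissible, then every $z$ with $|z|\le1$ and $\max_{u\in\mathcal W}|\langle u,z\rangle|\le\theta$ satisfies*

$$\sum_ba(T_b,z)^2\le2,\qquad\sum_bc(T_b,z)^2\le C\sqrt B.\tag{5}$$

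*Proof.* For nonempty $I$ we define a set $\mathcal V_I$ that depends only on $(T_b)_{b\in I}$. For each choice of $v_b\in\mathcal V(T_b)$, consider the span of the eigenvectors of $\sum_{b\in I}T_b[v_b]$ with eigenvalues above $2\sqrt{|I|}$. If its dimension is at most $2\delta n$, put a $1/2$-net of its unit sphere in $\mathcal V_I$. If $I=\{b\}$, include $\mathcal V(T_b)$ as well. Then $|\mathcal V_I|\le e^{\eta n/4}$.

Put $\tau=\theta^{1/(B+1)}$, and fix a $\tau$-net of the unit ball with at most $(3/\tau)^n$ points. Let $\mathcal W$ be the union of all the sets $\mathcal V_I$ over $\lceil n^2e^{2\eta n}\rceil$ independent copies of $(T_b)$.

Consider the events $\{\max_{v\in\mathcal V_I}|\langle v,y\rangle|>2\tau\}$, with $y$ in the net, that have probability at least $e^{-2\eta n}$. Each of them fails in every copy with probability at most $e^{-n^2}$. So we can fix the copies in such a way that each of these events occurs in some copy. Passing to the nearest net point, we obtain, for every fixed $r$ in the unit ball and every $I$,

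$$\max_{u\in\mathcal W}|\langle u,r\rangle|\le\tau\quad\Longrightarrow\quad\mathbb P\Big(\max_{v\in\mathcal V_I}|\langle v,r\rangle|>3\tau\Big)\le e^{-2\eta n}.\tag{6}$$

Let $K_i=\{y:\max_{u\in\mathcal W}|\langle u,y\rangle|\le\tau^i\}$, and let $r_i(v)$ be the projection of $v$ on $K_i$. For $|v|\le1$ and $y\in K_i$ we have $\langle v-r_i(v),y\rangle\le\langle v-r_i(v),r_i(v)\rangle\le1$. Consequently,

$$|\langle v-r_i(v),y\rangle|\le\tau\quad\text{for all }y\in K_{i+1}.\tag{7}$$

By (6) and independence, outside an event of probability $4^BB\,e^{\eta n/4-2\eta n}\le e^{-\eta n}$, we have $|\langle r_i(v),v'\rangle|\le3\tau$ whenever $1\le i\le B$, $v\in\mathcal V_I$, $v'\in\mathcal V_{I'}$, and $I\cap I'=\emptyset$. Assume that this holds.

Take disjoint sets $I_1,\dots,I_h$ and vectors $v_i\in\mathcal V_{I_i}$, and put $r_i=r_i(v_i)$. For $i>j$, (7) gives $|\langle r_i,r_j\rangle|\le4\tau$. Since $z\in K_{B+1}$, it also gives $|\langle v_i-r_i,z\rangle|\le\tau$. The Gram matrix of the $r_i$ has norm at most $1+4B\tau$, so

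$$\sum_i\langle v_i,z\rangle^2\le1+6B\tau\le2.\tag{8}$$

Taking singletons proves the first inequality in (5).

Let $0<s\le1$, and let $I$ consist of $L=\lceil16/s^2\rceil$ indices with $c(T_b,z)\ge s$. For suitable $v_b\in\mathcal V(T_b)$, the matrix $\sum_{b\in I}T_b[v_b]$ has norm at most $2C_0L$ and quadratic form at least $sL$ at $z$. As $2\sqrt L\le sL/2$, the squared projection of $z$ on its eigenvectors with eigenvalues above $2\sqrt L$ is at least $s/(4C_0)$. By admissibility, some $v\in\mathcal V_I$ has $\langle v,z\rangle^2\ge s/(16C_0)$.

By (8), there are at most $32C_0/s$ disjoint sets of this kind. So at most $C/s^3$ indices have $c(T_b,z)\ge s$. Since also $c(T_b,z)\le2C_0$, the $i$-th largest of these numbers is at most $Ci^{-1/3}$. The sum of their squares is at most $CB^{1/3}\le C\sqrt B$. □

We now produce the tensors to which Lemma 2.3 applies. For a subspace $V$, write $T=T^V+T^\perp$, where $T^\perp$ is the orthogonal projection of $T$ on the symmetric tensors over $V^\perp$. The component $T^V$ determines $T[v]$ for all $v\in V$. A *state* is a pair $(\xi,V)$ with $\mathbb P(\Pi_t=\xi)>0$ and $\dim V\le J$, where $t$ is the length of $\xi$.

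**Lemma 2.4** *For every state $(\xi,V)$, each agent can generate a tensor $G_b$ from $A_b$ and private randomness so that, conditionally on $\Pi_t=\xi$, the tensor $G_b$ has law $\mathcal N$ and is independent of $A_b^V$. Moreover, with $T_b=A_b-G_b$,*

$$\mathbb P\big(\Pi_t=\xi,\ (A_b)\text{ regular},\ (T_b)\text{ not admissible}\big)\le2e^{-n}\,\mathbb P(\Pi_t=\xi)+Be^{-\delta n^3}.\tag{9}$$

*Proof.* Put $D=\delta n^3$. By (2), given $\Pi_t=\xi$ and $A_b^V$, the law $\nu$ of $A_b^\perp$ is its Gaussian law $\mathcal N^\perp$ conditioned on a section of $\mathcal R_b(\xi)$. The probability that $A_b\in\mathcal R_b(\xi)$ and this section has measure below $e^{-D}$ is at most $e^{-D}$. In that case, draw $G_b^\perp$ independently.

Otherwise, $\nu(E)>e^{-D}$ implies $\mathcal N^\perp(E)\ge e^{-2D}$. By isoperimetry, the neighborhood of $E$ of radius $4\sqrt{D/n}$ then has measure at least $1-e^{-D}$. By (F2), there is a coupling, chosen measurably in $A_b^V$, in which $G_b^\perp\sim\mathcal N^\perp$ and $\|A_b^\perp-G_b^\perp\|_F^2\le16\delta n^2$ except with probability $e^{-D}$. In both cases, complete $G_b$ with an independent Gaussian component $G_b^V$.

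Given $\Pi_t=\xi$, the $G_b$ are independent, so they are regular except with probability $e^{-n}$. Suppose that both tuples are regular and all the couplings succeed. Then $\|T_b\|\le2C_0$ and $\|T_b^V\|_F^2\le3Jn\|T_b\|^2\le\delta n^2$, so $T_b$ is small.

Since $6-2\sqrt6>1$, regularity implies that each of $\sum_{b\in I}A_b[v_b]$ and $\sum_{b\in I}G_b[v_b]$ has at most $\delta n$ eigenvalues of modulus above $\sqrt{|I|}$. Weyl's inequality gives admissibility. □

For each state, let $\mathcal W(\xi,V)$ be the set given by Lemma 2.3 for the law of $(T_b)$ conditional on $\Pi_t=\xi$, with $\eta=\eta_{\dim V}$. For the initial state, with empty board and $V=\{0\}$, we take $G_b=A_b$.

The following algorithm is used only in the analysis. It is an energy-increment procedure, as in [7], and it knows the output $x$ in advance.

**Algorithm 2.1**

Set $V=V_0=\{0\}$, $m=m_0=0$, $\mathcal U=\mathcal U_0=$ the empty list, and $t\leftarrow1$.

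Step 1: **append** to $\mathcal U$ the elements of $\mathcal W(\Pi_t,V)$, the vector $m$ and, if $t=k$, the vector $x$.

Step 2: **if** $|\langle v,x-m\rangle|\le\theta$ for all $v\in\mathcal U$, **define** $(V_t,m_t,\mathcal U_t)=(V,m,\mathcal U)$. In this case, **stop** if $t=k$, and otherwise **update** $t\leftarrow t+1$ and go to Step 1.

Step 3: **choose** the first $v\in\mathcal U$ that violates the test. Let $e$ be its normalized component orthogonal to $V$, and let $\alpha$ be $\langle e,x\rangle$ rounded toward zero to a multiple of $1/n$. **Update** $V\leftarrow V+\mathrm{span}\{e\}$ and $m\leftarrow m+\alpha e$, and go to Step 1.

Write $q_t=|m_t|^2$, and let $G_b^t,T_b^t$ be the tensors of the state $(\Pi_t,V_t)$. Define

$$\|z\|_t=\max\Big\{|z|,\ \theta^{-1}\max_{v\in\mathcal U_t}|\langle v,z\rangle|\Big\},\qquad\psi(T,z)^2=B^{1/4}a(T,z)^2+B^{-1/4}c(T,z)^2 .$$

The norms $\|\cdot\|_t$ are nondecreasing in $t$.

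To handle the dependence on $x$, we describe each execution of Step 3 by $t$, the position of $v$ in $\mathcal U$, and $\alpha$. A *record* is a list of at most $J$ such triples. After $i$ updates the list $\mathcal U$ has at most $(k+J)(e^{3\eta_in}+2)$ elements, and we restrict the positions accordingly. The number of records with $j$ entries is therefore at most

$$\exp\Big(4n\sum_{i<j}\eta_i\Big)\le e^{\eta_jn/2}.\tag{10}$$

A fixed record can be *replayed* by following its instructions instead of the tests. This makes $(V_t,m_t,\mathcal U_t)$ a function of $\Pi_t$. Replays that cannot be executed are discarded.

Only finitely many states arise in this way. Agent $b$ generates its tensors for all of them, independently given $A_b$, and we call the resulting collection, including $A_b$, $\omega_b$. By (2), for a fixed record the $\omega_b$ are conditionally independent given $\Pi_t$ and $(A_b^{V_t})_b$.

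The next lemma collects the properties of the path.

**Lemma 2.5** *Algorithm 2.1 executes Step 3 at most $J$ times. For $s\le t$ we have $m_t-m_s\perp m_s$, $q_t\le1$, and $\|m_t-m_s\|_s\le2$. Also, $|x-m_k|^2\le2\theta$. With probability $1-o(1)$, the tuple $(A_b)$ is regular and, for all $t$, the tensors $T_b^t$ are small and*

$$\sum_b\psi(T_b^t,z)^2\le CR^4B^{1/4}\quad\text{whenever }R\ge1\text{ and }\|z\|_t\le R.\tag{11}$$

*Proof.* The vectors $e$ are orthonormal, so the increments of $m$ are orthogonal. By the rounding rule, $|m|\le1$, $|x-m|\le1$, and the projection of $x-m$ on $V$ has norm at most $n^{-1/2}\le\theta/2$. So at Step 3 the vector $e$ is well defined and $|\langle e,x\rangle|\ge\theta/2$. Bessel's inequality bounds the number of updates by $J$.

Step 2 gives $\|x-m_t\|_t\le1$, whence $\|m_t-m_s\|_s\le2$. Since $x,m_k\in\mathcal U_k$, we have $|x-m_k|^2\le2\theta$.

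The last assertion is trivial for $T_b^0=0$. For $t\ge1$, a state with $\dim V_t=j$ is determined by $\Pi_t$ and a record with $j$ entries. By Lemmas 2.1 and 2.3, (9), and (10), the failure probability is at most

$$e^{-n}+k\sum_{j=0}^Je^{\eta_jn/2}\big(e^{-\eta_jn}+2e^{-n}+2^kBe^{-\delta n^3}\big)=o(1).\qquad\square$$

We will need a lower bound for an exponential moment of the sum of the tensors. Such a moment is governed by rare events, about which the couplings say nothing. However, it factors over the agents, and each factor involves a tilt of size only $B^{-1/2}$. The following lemma bounds one factor using typical events.

**Lemma 2.6** *Fix $R,\Gamma\ge1$. Let the law of $\zeta$ have density at most $2$ with respect to a centered Gaussian law with covariance at most $\Gamma I/n$. For fixed $z_*$ and $w$, put $y=z_*+\zeta$ and $z=w+y$, and assume that $|z_*|,|y|,|z|\le R$ almost surely.*

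*Let $(G,T,T')$ have a law $\nu$ under which $G$ has density at most $e^{\eta_*n}$ with respect to $\mathcal N$. Assume that, almost surely, $T$ and $T'$ are small and $\mathbb E_\zeta[\psi(T,z)^2+\psi(T',y)^2]\le l$. Then, for $0<\lambda\le B^{-1/2}$,*

$$\frac1n\,\mathbb E_\zeta\log\mathbb E_\nu\,e^{-\lambda n(G[y^3]+T'[y^3]-T[z^3])}\ge\frac{\lambda^2}2\big(\mathbb E|y|^6-|z_*|^6\big)-C\lambda\big(l+B^{-3/4}\big)-o(1),\tag{12}$$

*where $C$ depends only on $R$ and $\Gamma$.*

*Proof.* Put $h=y^{\otimes3}-z_*^{\otimes3}$ and $X=G^\circ-\lambda h$, where $G^\circ\sim\mathcal N$ is independent of $\zeta$. With tildes denoting an independent copy,

$$|\langle h,\tilde h\rangle|=\big|\langle y,\tilde y\rangle^3-\langle z_*,\tilde y\rangle^3-\langle y,z_*\rangle^3+|z_*|^6\big|\le C\big(|\langle\zeta,\tilde y\rangle|+|\langle\zeta,z_*\rangle|\big).$$

Relative entropy is at most the logarithm of the second moment of the likelihood ratio. Therefore,

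$$\mathrm{KL}(\mathrm{law}(X)\,\|\,\mathcal N)\le\log\mathbb E\,e^{\lambda^2n\langle h,\tilde h\rangle}\le C\lambda^4n+C .$$

Applying (F3) to $X$ and to $G$, we couple them so that $(\mathbb E\|X-G\|_F^2)^{1/2}\le C\lambda^2+o(1)$. Extend this to a Markov chain $\zeta\to X\to(G,T,T')$ whose last marginal is $\nu$. By data processing, the mutual information $\mathcal I$ between $\zeta$ and $(G,T,T')$ satisfies

$$\mathcal I\le\tfrac12\lambda^2n\,\mathbb E\|h\|_F^2\le Cn/B.\tag{13}$$

Apply (F4) for each value of $\zeta$. The left-hand side of (12) is then at least

$$-\lambda\,\mathbb E\,G[y^3]-\mathcal I/n-\lambda\,\mathbb E\big(|T'[y^3]|+|T[z^3]|\big),\tag{14}$$

where the expectations refer to the coupling. The sum of the first two terms is at least

$$\lambda^2\,\mathbb E\Big(\langle h,y^{\otimes3}\rangle-\tfrac12\|h\|_F^2\Big)-C\lambda^3-o(1)=\frac{\lambda^2}2\big(\mathbb E|y|^6-|z_*|^6\big)-C\lambda^3-o(1).$$

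For fixed small $T$, the function $\psi(T,\cdot)$ is $CB^{1/8}$-Lipschitz on the ball of radius $R$. Let $\bar\psi(T)=\mathbb E_\zeta\psi(T,z)$. Gaussian concentration and the density bound give

$$\mathbb E_\zeta\exp\big(nB^{-1/4}(\psi(T,z)-\bar\psi(T))^2/C\big)\le C .$$

Apply (F4) to the coupling and the product of its marginals. By (13), the expectation of $(\psi(T,z)-\bar\psi(T))^2$ under the coupling is at most $CB^{-3/4}+o(1)$. Hence $\mathbb E\,\psi(T,z)^2\le2l+CB^{-3/4}+o(1)$.

By (4), $|T[z^3]|\le C(\psi(T,z)^2+\theta)$. The same estimates hold for $T'$ and $y$. Substituting in (14) and using $\lambda^2\le1/B$ gives (12). □

Fix $\varepsilon\in(0,1/2]$. Let $Q_t(z)=A[(m_t+z)^3]-A[z^3]$, which is the quadratic Taylor model at $m_t$, and define

$$\kappa(q)=\sqrt{6q}+\varepsilon,\qquad\gamma(q)=\kappa(q)+\frac{6q}{\kappa(q)},\qquad\ell_t(R)=\min_{\|z\|_t\le R}\Big\{Q_t(z)+\tfrac12\gamma(q_t)|z|^2\Big\}.$$

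The next lemma bounds the decrease of $\ell_t$. Its proof compares a Gaussian integral with an annealed bound, an idea related to the use of spherical integrals in [9]. The integral of $\gamma/2$ that appears in it is the functional (2.2) of [11].

**Lemma 2.7** *Fix $R'\ge1$ and $\beta\in(0,1]$, and put $R=R'+3+(\beta\varepsilon)^{-1/2}$. With probability $1-o(1)$, for all $0\le s<t\le k$,*

$$\ell_t(R')\ge\ell_s(R)-\int_{q_s}^{q_t}\kappa(q)\,dq-\frac{\kappa(q_t)-\kappa(q_s)}2\,d^\circ-\frac\beta2(1+R'^2)^3-CB^{-1/4}-o(1).\tag{15}$$

*Here $d^\circ=0$ if $t=s+1$ and $d^\circ=q_t-q_s$ otherwise, and $C$ depends only on $\varepsilon,\beta,R'$.*

*Proof.* Write $w=m_t-m_s$, $q=q_s$, $d=|w|^2$, and $\kappa'=\kappa(q_t)$. Put

$$\gamma=\gamma(q),\qquad\bar\gamma=\kappa'+6q/\kappa',\qquad\gamma'=\gamma(q_t)=\bar\gamma+6d/\kappa' .$$

The derivative of $u+6q/u$ lies in $[0,1]$ for $u>\sqrt{6q}$, so $0\le\bar\gamma-\gamma\le\kappa'-\kappa(q)$. Let $w^\circ=w$ if $t=s+1$, and $w^\circ=0$ otherwise.

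*Construction for a fixed record.* Fix $s$, $t$, a record, and a guess for bit $s+1$. Obtain all quantities by replay, computing $w^\circ$ from the guessed bit so that it is a function of $\Pi_s$. Let $\mathcal G$ be the σ-field generated by $\Pi_t$ and $(A_b^{V_t})_b$. With $G^s=B^{-1/2}\sum_bG_b^s$, define

$$\varphi(z)=Q_s(z)+\tfrac12\gamma|z|^2+\tfrac12(\bar\gamma-\gamma)|z-w^\circ|^2,\qquad\mu(z)=Z^{-1}e^{-\beta n\varphi(z)}\,\mathbf 1\{\|z\|_s\le R\},$$

$$L(z)=\mathbb E\big[e^{-\beta nG^s[z^3]-\beta^2n|z|^6/2}\,\big|\,\mathcal G\big],\qquad Y=\int\mu(z)L(z)\,dz,$$

where $Z$ makes $\mu$ a probability density. Put $Y=0$ for discarded replays. The density $\mu$ is a function of $\Pi_s$ and $(A_b^{V_s})_b$. Given these variables, $G^s$ has law $\mathcal N$ by Lemma 2.4. Hence $\mathbb EY\le1$.

Let $z_*$ be a $\mathcal G$-measurable minimizer in the definition of $\ell_t(R')$. Put $H=6A[m_s]+\bar\gamma I$, which is the Hessian of $\varphi$, and $H'=6A[m_t]+\gamma'I$. A subscript $+$ will mean that the eigenvalues below $\varepsilon^2/4$ are raised to $\varepsilon^2/4$.

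Let $\zeta$ be an auxiliary centered Gaussian vector with covariance $(\beta nH'_+)^{-1}$, conditioned on

$$\big||\zeta|^2-\mathrm{tr}\,(\beta nH_+')^{-1}\big|\le\theta,\qquad|\langle v,\zeta\rangle|\le\theta\ \text{ for all }v\in\mathcal U_t\cup\{z_*\}.\tag{16}$$

This event is symmetric. Its probability is $1-o(1)$, because $|\mathcal U_t|\le e^{\eta_*n}$ and $\eta_*=o(\theta^2)$. Put $y=z_*+\zeta$ and $z=w+y$.

For $0\le i\le n$, let $E_{b,i}$ be the event that $T_b^s$ and $T_b^t$ are small and $\mathbb E_\zeta[\psi(T_b^s,z)^2+\psi(T_b^t,y)^2]\le i/B$. Given $\mathcal G$, it depends only on $\omega_b$. Each of the events

$$\{Y>e^{\eta_*n}\},\qquad E_{b,i}\cap\{\mathbb P(E_{b,i}\mid\mathcal G)<e^{-\eta_*n}\}$$

has probability at most $e^{-\eta_*n}$. By (10), with probability $1-o(1)$ none of them occurs, for any choice of $s,t,b,i$, the record, and the guess. Assume this and the conclusions of Lemma 2.5. From now on we use the true record and the true bit.

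*The Gaussian integrals.* Apply regularity with $v_b=m_s/\sqrt B$ and with $v_b=m_t/\sqrt B$. By (F5), the limiting spectra of $H$ and $H'$ lie above $\varepsilon^2/3$. So both matrices have $o(n)$ eigenvalues below $\varepsilon^2/4$, and

$$\frac1n\log\det H_+'-\frac1n\log\det H_+=\frac{3d}{\kappa'^2}+o(1),\qquad\frac1n\,\mathrm{tr}\,(H_+')^{-1}=\frac1{\kappa'}+o(1).\tag{17}$$

Thus $\|\zeta\|_t\le1+(\beta\varepsilon)^{-1/2}$, so that $\|y\|_t\le R-2$ and $\|z\|_s\le R$. Each of $m_s,m_t$ is zero or belongs to $\mathcal U_t$, so $\langle w,y\rangle=o(1)$. With $r=|z_*|^2$ and $\Lambda=r+1/(\beta\kappa')$, we obtain

$$|y|^2=\Lambda+o(1),\qquad|z|^2=\Lambda+d+o(1),\qquad|z-w^\circ|^2=\Lambda+d^\circ+o(1).\tag{18}$$

Let $U$ be spanned by the eigenvectors of $H$ with eigenvalues below $\varepsilon^2/4$, and let $n_0=\dim U=o(n)$. Cut the convex support of $\mu$ into slices parallel to $U^\perp$. If $u_0$ minimizes $\varphi$ on a slice, then on that slice

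$$\varphi(u)\ge\ell_s(R)+\tfrac12(u-u_0)^TH(u-u_0).$$

Integrate over each slice, and then over the ball of radius $R$ in $U$, whose volume is at most $(2\pi eR^2/n_0)^{n_0/2}$ if $n_0>0$. Since $(Cn/n_0)^{n_0/2}=e^{o(n)}$,

$$\log Z\le-\beta n\,\ell_s(R)+\frac n2\log\frac{2\pi}{\beta n}-\frac12\log\det H_++o(n).\tag{19}$$

*The factor $L$.* By conditional independence, $L(z)$ is a product over the agents. For each $b$,

$$G_b^s[z^3]=\big(A_b[z^3]-A_b[y^3]\big)+G_b^t[y^3]+T_b^t[y^3]-T_b^s[z^3].$$

For fixed $y$, the term in parentheses is $\mathcal G$-measurable because $w\in V_t$.

Let $i_b$ be the least $i$ for which $E_{b,i}$ occurs. By (11), these indices exist and $\sum_bi_b/B\le CB^{1/4}$. Restrict the $b$-th conditional expectation to the event $E_{b,i}$ with this value of $i$, at the cost of a factor $e^{-\eta_*n}$. Since $G_b^t$ has law $\mathcal N$ given $\mathcal G$, Lemma 2.6 applies to the conditioned law of $(G_b^t,T_b^s,T_b^t)$, with $\lambda=\beta/\sqrt B$ and $l=i_b/B$. Summing over $b$,

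$$\frac1n\,\mathbb E_\zeta\log L(z)\ge-\beta\,\mathbb E_\zeta\big(A[z^3]-A[y^3]\big)-\frac{\beta^2}2\big((\Lambda+d)^3-\Lambda^3+r^3\big)-CB^{-1/4}-o(1).\tag{20}$$

*Conclusion.* Let $\varrho$ be the density of $\zeta$. Jensen's inequality gives

$$\log Y\ge\mathbb E_\zeta\big[\log\mu(z)+\log L(z)-\log\varrho(\zeta)\big],$$

where

$$-\log\varrho(\zeta)=\frac{\beta n}2\,\zeta^TH_+'\zeta+\frac n2\log\frac{2\pi}{\beta n}-\frac12\log\det H_+'+o(1).$$

We have $Q_s(z)+A[z^3]-A[y^3]=Q_t(y)$. Moreover, since $\mathbb E\zeta=0$ and $H'\preceq H_+'$,

$$\mathbb E_\zeta\big[Q_t(y)+\tfrac12\gamma'|y|^2-\tfrac12\zeta^TH_+'\zeta\big]\le\ell_t(R').$$

Combining these relations with (17)–(20) and $\log Y\le\eta_*n$, and dividing by $\beta n$, we get

$$\ell_s(R)-\ell_t(R')\le\frac{\gamma d}2+\frac{(\bar\gamma-\gamma)d^\circ}2-\frac{3d\Lambda}{\kappa'}+\frac\beta2\big((\Lambda+d)^3-\Lambda^3+r^3\big)+\frac{3d}{2\beta\kappa'^2}+CB^{-1/4}+o(1).$$

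When we substitute $\Lambda=r+1/(\beta\kappa')$, the terms of order $1/\beta$ cancel. The right-hand side becomes

$$\frac{\gamma d}2+\frac{3d^2}{2\kappa'}+\frac{(\bar\gamma-\gamma)d^\circ}2+\frac\beta2(d+r)^3+CB^{-1/4}+o(1).$$

For $q\le u\le q_t$ we have $\gamma+6(u-q)/\kappa'\le\gamma(u)\le2\kappa(u)$. So the first two terms add up to at most $\int_q^{q_t}\kappa(u)\,du$. This proves (15). □

We can now prove the main result.

**Theorem 2.1** *For every $\varepsilon>0$ there exists $M_0$ with the following property. Let $M=M(n)\ge M_0$, and let $x$ be the output for problem (1) of a randomized protocol with $o(n^3)$ bits, or of a randomized streaming method with $PS=o(n^3)$. Then*

$$\lim_{n\to\infty}\mathbb P\big(F(x)<-E_\infty-\varepsilon\big)=0 .$$

*Proof.* We may assume that $\varepsilon\le1/2$, and it suffices to prove the statement with $5\varepsilon$ in place of $\varepsilon$.

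Consider first a deterministic protocol with $B$ agents. Put $t_0=0$. Given $t_i<k$, let $t_{i+1}$ be the largest $t\in(t_i,k]$ with $q_t-q_{t_i}\le\varepsilon$, or $t_i+1$ if there is none. Two consecutive intervals increase $q$ by more than $\varepsilon$, so there are at most $N=\lceil2/\varepsilon\rceil+1$ intervals. On each of them $d^\circ\le\varepsilon$.

For $0\le j<N$, define

$$R_0=1,\qquad\beta_j=\frac{\varepsilon}{N(1+R_j^2)^3},\qquad R_{j+1}=R_j+3+(\beta_j\varepsilon)^{-1/2}.$$

These numbers depend only on $\varepsilon$. Number the intervals backwards, starting with $j=0$ for the last one, and apply Lemma 2.7 to interval $j$ with $(R',\beta)=(R_j,\beta_j)$. Since $\ell_0\equiv0$, $\int_0^1\kappa=E_\infty+\varepsilon$, and $\kappa(1)-\kappa(0)<3$, summation gives

$$\ell_k(1)\ge-E_\infty-3\varepsilon-C_\varepsilon B^{-1/4}-o(1).$$

Fix $B$ so that $C_\varepsilon B^{-1/4}\le\varepsilon/2$. We have $A[m_k^3]=Q_k(0)\ge\ell_k(1)$, and $A[x^3]=A[m_k^3]+o(1)$ by Lemma 2.5. Thus $A[x^3]\ge-E_\infty-4\varepsilon$ with probability $1-o(1)$. The estimate is uniform over protocols, so it extends to randomized ones by conditioning on the seed.

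For general $M$, divide the summands into $B$ consecutive groups of size $h=\lfloor M/B\rfloor$, leaving fewer than $B$ summands over. The group sums divided by $\sqrt h$ are independent with law $\mathcal N$. They are also independent of the deviations from the group means and of the leftover summands, which we include in the seed.

A protocol with $M$ agents thus becomes a randomized protocol with $B$ agents and the same number of bits. A streaming method becomes such a protocol with at most $(B+1)PS$ bits, by writing its state on the board after each group and at the end of each pass.

Finally, $F(x)$ is the sum of $\sqrt{Bh/M}\,A[x^3]$ and the contribution of the leftover summands. With probability $1-o(1)$, the latter is at most $C_0\sqrt{B/M}$ in modulus on the whole ball. It suffices to take $M_0=\lceil C_0^2B/\varepsilon^2\rceil$. □

The section ends with a consequence for unconstrained minimization.

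**Corollary 2.1** *Fix $E\in(E_\infty,E_0)$, and let $f(x)=F(x)+\frac E2(|x|^2+|x|^4)$ on $\mathbb R^n$. The origin is a local minimizer of $f$ with positive definite Hessian, and $\min f\le f(0)-(E_0-E)/2$ with probability $1-o(1)$. However, if $M\ge M_0(E)$, a method as in Theorem 2.1, with output in $\mathbb R^n$, finds a point with $f(x)<f(0)$ only with probability $o(1)$.*

*Proof.* We have $f(0)=0$, $\nabla f(0)=0$, and $\nabla^2f(0)=EI$. On the unit sphere $f=F+E$, which gives the bound on $\min f$. If $f(x)<0$ and $r=|x|$, then $F(x/r)<-E(1+r^2)/(2r)\le-E$. Apply Theorem 2.1 to the output $x/r$. □

## 3 Lanczos method and sharpness

### 3.1 Reaching the threshold with a few vectors

The following algorithm is Subag's Hessian descent [19], with the eigenvector computation replaced by a Lanczos process of fixed length. We include its short analysis to show that the level in Theorem 2.1 cannot be improved.

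**Algorithm 3.1**

Given integers $N,p\ge1$, set $x_0=0$. For $j=0,\dots,N-1$:

Step 1: **apply** $p$ Lanczos steps to the compression $H_j$ of $\nabla^2F(x_j)$ to $x_j^\perp$, starting from an independent standard Gaussian vector $g\in x_j^\perp$.

Step 2: **choose** a unit Ritz vector $v$ for the smallest Ritz value, with $\nabla F(x_j)^Tv\le0$, and **set** $x_{j+1}=x_j+v/\sqrt N$.

**Theorem 3.1** *For every $\varepsilon>0$ there exist $N$ and $p$, independent of $n$ and $M$, such that $|x_N|=1$ and $F(x_N)\le-E_\infty+\varepsilon$ with probability $1-o(1)$.*

*Proof.* We have $|x_j|^2=j/N$. Assume that the tensor of $F$ is regular, using Lemma 2.1 with $B=1$, and put $c=6C_0+1$. The vector $y=(cI-H_j)^{p-1}g$ belongs to the Krylov subspace, so $v^TH_jv\le y^TH_jy/|y|^2$. By regularity and Chebyshev's inequality, this quotient converges in probability to

$$\frac{\int u\,(c-u)^{2p-2}\,d\rho_j(u)}{\int(c-u)^{2p-2}\,d\rho_j(u)},$$

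where $\rho_j$ is the centered semicircle law of variance $6j/N$. As $p\to\infty$, this ratio tends to $-2\sqrt{6j/N}$.

For fixed $N$ we can therefore choose $p$ so that, with probability $1-o(1)$, $v^TH_jv\le-2\sqrt{6j/N}+\varepsilon$ at every step. By Taylor's formula,

$$F(x_N)\le-\frac1N\sum_{j=0}^{N-1}\sqrt{6j/N}+\frac\varepsilon2+\frac{C_0}{\sqrt N}.$$

Taking $N$ large completes the proof. □

Each gradient or Hessian-vector product takes one pass over the summands. The proof remains valid with $\pm y/|y|$ in place of the Ritz vector. In that version the number of products is bounded and $|y|\ge|g|$, so rounding to $O(\log(nM))$ bits changes the estimates by $o(1)$. Hence a bounded number of passes and $O(n\log(nM))$ bits of memory suffice to reach $-E_\infty+\varepsilon$.

### 3.2 Going below the threshold

The last theorem shows that the order $n^3$ is also sharp.

**Theorem 3.2** *Fix $E\in(E_\infty,E_0)$ and a constant $M\ge M_0(E)$. The least number of bits with which a protocol achieves $F(x)\le-E$ with probability at least $1/2$ is $\Theta(n^3)$. The same holds for the least product $PS$ of a streaming method.*

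*Proof.* If the lower bound failed, a subsequence of dimensions would contradict Theorem 2.1.

For the upper bound, round the coordinates of each $A_i$ in an orthonormal basis to the nearest multiple of $\alpha/\sqrt n$, where $\alpha>0$ is a small constant. With probability $1-o(1)$, signed unary codes for all the resulting integers take $O(Mn^3/\alpha)$ bits. They can be written on the board, or stored in one pass.

The rounding errors are independent, symmetric, and bounded by $\alpha/\sqrt n$. Hoeffding's inequality and the net argument of Lemma 2.1 show that, with probability $1-o(1)$, they change $F$ by at most $C\alpha$ on the unit ball. If $2C\alpha<E_0-E$, a global minimizer of the rounded form has $F(x)\le-E$ with probability $1-o(1)$. □

## 4 Final remarks

For sums of many Gaussian cubic forms, limited memory allows a method to reach the level of the worst local minimizers and no lower level. A few Lanczos vectors and a bounded number of passes come arbitrarily close to it. Any fixed improvement requires the product of passes and memory to be of the order of the size of the whole tensor.

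In particular, consider a scheme such as that of [4], storing $O(p)$ vectors with $O(\log n)$-bit entries and using one pass per evaluation. On these problems it needs $\Omega(n^2/(p\log n))$ evaluations to go a fixed amount below the threshold. This holds for every rule for the cubic coefficients, the subspaces, and the restarts. It does not conflict with the experiments in [4, 15], whose test functions have special structure.

The proof uses the Gaussian law and the additive splitting of the data, and it gives a very large value of $M_0(\varepsilon)$. It does not cover methods that read the entries of the summed tensor one at a time. Other open questions are the threshold for a small number of agents, the extension to forms of higher degree, and the number of passes actually needed to pass the threshold with nearly linear memory.
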